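# Faster Approximation of Joint Probabilistic Data Association at Large Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—In one scan of joint probabilistic data association (JPDA), the posterior is a weighted distribution on matchings between $K$ targets and $N$ observations. The Markov chain of Oh and Sastry approximates the association probabilities $\beta_{jk}$, but its worst-case mixing time is at least linear in the likelihood ratios. These are large when detection is reliable or clutter is light. Assume a detection probability in $(0,1)$ and a positive clutter rate. Let $E$ be the set of validated pairs, $W_k$ the sum of the likelihood ratios of target $k$, $W=\max_kW_k$, and $\Lambda=\min\{K^2,\sum_k\sqrt{1+W_k}\}$. We give an algorithm that, with high probability, estimates every $\beta_{jk}$ within $\epsilon_1\max\{\beta_{jk},\epsilon_2\}$ using $\tilde O\big((|E|+\Lambda)\log(2+W)+\Lambda\epsilon_1^{-2}\epsilon_2^{-1}\big)$ real arithmetic operations. We also draw an approximate sample of the whole association in $\tilde O\big((|E|+K^2)\log(2+W)\big)$ operations. Both bounds hold for every validation graph.**

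## I. INTRODUCTION

A tracker that follows several targets must decide which observation came from which target. JPDA [1] averages over all possible answers, and for this it needs the probability $\beta_{jk}$ that observation $j$ belongs to target $k$. Exact evaluation is NP-hard [2]. Belief propagation converges on this problem [3], but in general not to the correct values.

In [4], Oh and Sastry analyze a Markov chain Monte Carlo data association (MCMCDA) algorithm based on the matching chain of Jerrum and Sinclair [5]. For likelihood ratios in $[1/R,R]$, their mixing time bound is of order $R^4K^2N(K+N)$, up to logarithms. They also show that $O(\epsilon_1^{-2}\epsilon_2^{-1}\log\eta^{-1})$ samples give relative error $\epsilon_1$ for probabilities above $\epsilon_2$, with confidence $1-\eta$.

The dependence on the size of the graph has since been reduced. For a fixed edge weight, faster mixing is proved in [6], and a linear relaxation time in [7]. In [8], Miao and Yin obtain near-linear mixing on all graphs, and ask whether it can be combined with polynomial dependence on the weight. For MCMCDA, no analysis can give a dependence better than linear (Section VI).

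Algorithms for the permanent [9]–[12] avoid any dependence on the weights. With $n=K+N$, the algorithm of Chen, Guo, Vigoda and Yang [12] takes $\tilde O(n^3)$ time at fixed accuracy. It contains an $\tilde O(n^2)$ sampler, whose parameters are learned over $\tilde O(n)$ temperatures.

The main contribution of this paper is a bound that is sublinear in the weights and at most quadratic in the size, up to logarithms. At fixed accuracy, and with likelihood ratios at most $C$, we estimate all association probabilities in time
$$\tilde O\Big(\big(|E|+\min\{K^2,\sqrt{CK|E|}\}\big)\log(2+C)\Big).$$
When $|E|\ge K^2$, this is near-linear in the input size with logarithmic dependence on $C$, and the same is true of our sampler. On every graph, it is near-linear with square-root dependence on $C$. The algorithm is not strongly polynomial, and our bound gives no gain over [12] on dense problems with $\log C\ge n$.

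The method deliberately inflates the weight of a missed detection, by an amount learned for each target. This makes the chain cheap to simulate. A Hardy-type inequality for matchings shows that the association probabilities are bounded analytic functions of the inflation, so the bias can be removed by extrapolation.

Several ingredients come from earlier work.

- The Bochner method for spectral gaps [13] is applied to related chains in [12], [14]. The use of a super-Poincaré inequality for matchings follows [8].
- The annealed continuous-time sampler of [12] is the closest relative of our Algorithm 1.
- Learning parameters along a schedule goes back to [9], and learned rates are used in [8], [12].
- Flows along one alternating path appear in [6], [11], [12]. Our Lemma 2 is in the spirit of the switching inequalities of [10].
- Lemma 1 and the half-plane induction in the proof of Theorem 4 are classical [15], [16]. Interpolation in a zero-free region is the method of [17].

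Section II describes JPDA and Section III recalls facts about Markov chains. The algorithm is given in Section IV and its guarantees in Section V. Section VI contains two examples. Proofs are in the Appendix.

## II. JOINT PROBABILISTIC DATA ASSOCIATION

Fix one scan. Let $G=(U,V,E)$ be the bipartite graph whose edges join the targets $k\in U$ to their validated observations $j\in V$. We discard isolated vertices and write $K=|U|$, $N=|V|$ and $n=K+N$.

A joint association is a matching $\omega$ of $G$. We write $\omega(k)=j$ if $(j,k)\in\omega$, and $\omega(k)=0$ if $k$ is missed. An unmatched observation is called *free*.

Let $p_d\in(0,1)$ be the detection probability, $\lambda_f>0$ the clutter rate, and $\mathcal N_k(j)$ the predicted density of target $k$ at observation $j$. The posterior in [4] is
$$\pi(\omega)\propto\prod_{(j,k)\in\omega}w_{jk},\qquad w_{jk}=\frac{p_d\,\mathcal N_k(j)}{\lambda_f(1-p_d)}.$$
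We use only that the likelihood ratios $w_{jk}=w_{kj}$ are positive on $E$, and we set them to zero elsewhere. The filter update needs $\beta_{jk}=\pi(\omega(k)=j)$ for $(j,k)\in E$ and for $j=0$. Define
$$W_k=\sum_{j\in V}w_{jk},\qquad W=\max_kW_k,\qquad \Lambda=\min\Big\{K^2,\sum_k\sqrt{1+W_k}\Big\}.$$

More generally, give each vertex $x$ a weight $m_x$ and let
$$Z=\sum_\omega\ \prod_{(j,k)\in\omega}w_{jk}\prod_{x\text{ unmatched}}m_x .$$
For a list $S$ of vertices, $Z_S$ is the same sum for $G-S$, and is zero if $S$ repeats a vertex. Put $p_x=Z_x/Z$.

Unless stated otherwise, observations have weight one, and $m=(m_k)_{k\in U}$ is the vector of *miss weights*. For $m>0$ the terms of $Z$ define a distribution $\pi_m$, with $\pi_{\mathbf 1}=\pi$, and $p_j(m)$ is the probability that $j$ is free. Finally, let
$$a_k(m)=m_k+\sum_{j\in V}w_{jk}p_j(m).$$

## III. MARKOV CHAIN MONTE CARLO

We work in continuous time. Let $-A$ be the generator of a finite, irreducible, reversible chain. Norms and inner products refer to its stationary distribution, and $\mathcal E(f)=\langle f,Af\rangle$ is its Dirichlet form. Densities evolve by $e^{-tA}$, which is a contraction in $L^1$ and $L^2$. The following facts are standard.

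*Theorem 1:*

(a) If $\|Af\|_2^2\ge\mathcal E(f)$ for all $f$, then $\|e^{-tA}f\|_2\le e^{-t}\|f\|_2$ for all $f$ of mean zero.

(b) If $\operatorname{Cov}(f,g)^2\le\sigma\,\mathcal E(g)$ for all $g$, then the average of $f$ over a stationary run of duration $\tau$ has variance at most $2\sigma/\tau$.

For (a), apply the hypothesis to eigenfunctions. For (b), center $f$. The variance is at most $(2/\tau)\langle f,A^{-1}f\rangle$, and the choice $g=A^{-1}f$ gives $\langle f,A^{-1}f\rangle\le\sigma$.

The graph is given as a weighted edge list. We charge unit cost for real arithmetic, including logarithms and square roots, and for a uniform random real. The notation $\tilde O$ hides fixed powers of the logarithms of $n$, of $\log(2+W)$, of the number of samples, and of the inverse error parameters.

## IV. PADDED MCMC DATA ASSOCIATION ALGORITHM

Given miss weights $m$ and speeds $y_k>0$, the chain $\mathcal M(m,y)$ has two kinds of events.

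- For each target $k$, at rate $y_km_k$, set $\omega(k)=0$.
- For each edge $(j,k)$ with $j$ free, at rate $y_kw_{jk}$, set $\omega(k)=j$.

In both cases the previous observation of $k$, if any, becomes free. The chain is irreducible and reversible for $\pi_m$. Its mean event rate at stationarity is $\sum_ky_ka_k(m)$. We call the value for $y_k=1/m_k$, namely $\sum_ka_k(m)/m_k$, the *load* of $m$.

To simulate the chain, we keep the total rates of the targets and free observations in a binary tree of partial sums, and store cumulative rates along each adjacency list. These tables are built in $O(|E|)$ time for the empty matching. An event then costs $O(\log n)$. Loading or clearing a matching costs $O(K\log n)$, so the tables can be reused.

Algorithm 1 samples $\pi_m$, given a bound $\Phi\ge K$ on the load. Here $L=\log(n\Phi/\delta)$, $b_*$ is the power of two in $[2\Phi,4\Phi)$, and $c_1,c_2$ are large absolute constants.

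> **Algorithm 1** Sample$(m,\Phi,\delta)$
>
> 1. Put $v_{jk}=w_{jk}/m_k$, $r_j=\sum_kv_{jk}$ and $\theta=\delta/(4|E|\Phi)$. Discard the edges with $v_{jk}<\theta(1+r_j)$, leaving $r_j$ unchanged.
> 2. Start from $\omega=\emptyset$. For $b=1,2,4,\dots,b_*$ in turn, run $\mathcal M(\mathbf 1,\mathbf 1)$ with edge weights $v_{jk}/(1+r_j/b)$ for time $c_1L^2$. Return $\emptyset$ if any such stage exceeds $c_2\Phi L^3$ events.
> 3. Return $\omega$ with probability $\prod_{j\text{ free}}(1+r_j/b_*)^{-1}$. Otherwise go to step 2. Return $\emptyset$ after $\lceil5L\rceil$ unsuccessful attempts.

The load of $m=\mathbf 1$ can be of order $\sum_kW_k$. We reduce it by adding a *padding* to the miss weights. For $\mu\ge1$, call a vector $q$ *valid for $\mu$* if $q_j\le p_j(\mu\mathbf 1)\le8q_j$ for all $j\in V$. We use two paddings $h$, each with budgets $T_k$:
$$
\begin{aligned}
\text{type I:}&\quad h_k=\frac1K\Big(\mu+\sum_{j\in V}w_{jk}q_j\Big),&T_k&=K;\\
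\text{type II:}&\quad h_k=\sum_{j\in V}w_{jk}q_j^2,&T_k&=\sqrt{1+W_k}.
\end{aligned}
$$
The *cheaper* type is one with $\sum_kT_k=\Lambda$. Algorithm 2 uses it to learn a vector that is valid for $\mu=1$.

> **Algorithm 2** Learn$(\eta)$
>
> Set $J=\lceil\log_2(1+KW)\rceil$, $\mu=2^J$ and $q_j=1/2$ for all $j$. Perform $J$ rounds of the following steps, then return $q$.
>
> 1. Halve $\mu$ and $q$. With the cheaper padding, set $m=\mu\mathbf 1+h/64$ and $y_k=T_k/(m_k+\sum_{j\in V}w_{jk}q_j)$.
> 2. Make $\Theta(\log(nJ/\eta))$ independent runs of $\mathcal M(m,y)$ of duration $2000$, each started from Sample$(m,1088\Lambda,0.01)$. Record the fraction of each run during which each $j$ is free. Stop a run, and record zeros, if it exceeds $3.2\cdot10^6\Lambda$ events.
> 3. Set $q_j$ to $3/8$ of the median record for $j$.

It remains to remove the bias caused by padding. For type I we use rejection, and for type II we extrapolate. Let $d$ be the least positive integer with $324\,d\,2^{-d}\le\epsilon_1/2$, and put
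$$s_i=\frac{i^2}{256d^2},\qquad e_i=2(-1)^{i-1}\binom{2d}{d+i}\Big/\binom{2d}{d},\qquad i=1,\dots,d.$$
The sample size $M$, the accuracy $\delta'$ and a limit on the number of rejections are fixed in the Appendix.

> **Algorithm 3** Padded MCMCDA
>
> Let $q=\text{Learn}(\eta/4)$, and let $h$ be the cheaper padding for $\mu=1$.
>
> *Type I.* Put $m=\mathbf 1+h/64$. Draw $\omega$ from Sample$(m,1088K^2,\delta')$ and accept it with probability $\prod_{k\text{ missed}}m_k^{-1}$. Output the frequencies of $\omega(k)=j$ among $M$ accepted samples.
>
> *Type II.* For each $i$, draw $M$ matchings from Sample$(\mathbf 1+s_ih,17\Lambda/s_i,\delta')$. Let $\hat\beta^{(i)}_{jk}$ be the frequency of $\omega(k)=j$, divided by $1+s_ih_k$ if $j=0$. Output $\hat\beta_{jk}=\sum_ie_i\hat\beta^{(i)}_{jk}$.

## V. ANALYSIS

We first bound the mixing time of the chain, and then the cost of simulating it.

*Theorem 2:* Suppose all edge weights lie in $[1/\rho,\rho]$. From any initial state, $\mathcal M(\mathbf 1,\mathbf 1)$ is within total variation distance $\delta$ of stationarity after continuous time $O(\log^2(n\rho)+\log\delta^{-1})$.

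*Theorem 3:* Let $m>0$, $\Phi\ge K$ and $0<\delta\le1/2$. After $O(|E|L)$ preprocessing, each call of Algorithm 1 takes $O(\Phi L^6)$ time. If the load of $m$ is at most $\Phi$, its output is within total variation distance $\delta$ of $\pi_m$.

The next theorem shows that padding reduces the load while keeping the model under control. Write $m(s)=\mu\mathbf 1+sh$. For $\mu=1$, define $\beta_{jk}(s)=w_{jk}Z_{jk}/Z$ and $\beta_{0k}(s)=Z_k/Z$, evaluated at $m(s)$. At $s=0$ these are the association probabilities.

*Theorem 4:* Let $q$ be valid for $\mu\ge1$.

(a) For either type and $0<s\le1/64$, we have $p_j(m(0))\le p_j(m(s))\le2p_j(m(0))$ for all $j\in V$. The load of $m(s)$ is at most $17\sum_kT_k/s$.

(b) For type I and $s\ge0$, we have $Z(m(s))\le e^sZ(m(0))$.

(c) For type II and $\mu=1$, $Z(m(s))$ has no complex zero with $|s|<1/64$. For $|s|\le1/128$, we have $|\beta_{jk}(s)|\le81\beta_{jk}$, including for $j=0$.

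*Theorem 5:* For $0<\eta<1/2$, Algorithm 2 takes $\tilde O((|E|+\Lambda)\log(2+W))$ time. With probability at least $1-\eta$, its output is valid for $\mu=1$.

These give our two main results, which hold for arbitrary positive weights on $E$.

*Theorem 6:* For $0<\delta<1/2$ and $M\ge1$, one can draw $M$ matchings whose joint law is within total variation distance $\delta$ of $M$ independent samples from $\pi$, in time
$$\tilde O\big((|E|+\Lambda)\log(2+W)+MK^2\big).$$

*Theorem 7:* Let $0<\epsilon_1,\epsilon_2\le1$ and $0<\eta<1/2$. Algorithm 3 takes time
$$\tilde O\big((|E|+\Lambda)\log(2+W)+\Lambda\,\epsilon_1^{-2}\epsilon_2^{-1}\big).$$
With probability at least $1-\eta$, simultaneously for all $(j,k)\in E$ and all pairs with $j=0$,
$$|\hat\beta_{jk}-\beta_{jk}|\le\epsilon_1\max\{\beta_{jk},\epsilon_2\}.$$

*Remark 1:* This accuracy implies that of [4, Theorem 3]. No lower bound on the weights is needed. If $w_{jk}\le C$, then $W\le CN$, and the Cauchy–Schwarz inequality gives $\Lambda\le K+\sqrt{CK|E|}$. This yields the bound in Section I.

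*Remark 2:* The two sides of $G$ can be exchanged in Theorem 6. Hence one sample always costs $\tilde O(KN\log(2+C))$, which is near-linear in the size of the likelihood matrix.

## VI. EXAMPLES

We report no simulations, but two cases can be computed exactly. In both, $C\ge1$.

First, suppose that one component of $G$ consists of two targets and two observations, with all four weights equal to $C$. Start MCMCDA [4] with this component perfectly matched. The component can change only through an accepted deletion, which has probability $1/(C|E|)$ per step. Its initial configuration has posterior probability below $1/2$. Hence MCMCDA needs at least $C|E|/4$ steps to reach distance $1/4$.

Second, take one target and $N\ge2$ observations of weight $C$. Then $p_j\ge1/2$, and the unpadded load is at least $CN/2$. With $q=p$, the type II padding lies in $[CN/4,CN]$, and the padded load is at most $1+4/s$. Here $\beta_{j1}(s)=C/(1+CN+sh_1)$ has a pole in $[-6,-1]$. So the radius in Theorem 4(c) is optimal up to a constant factor.

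## VII. CONCLUSIONS

The association probabilities of a single JPDA scan can be approximated in time near-linear in the graph with square-root dependence on the likelihood ratios, or in near-quadratic time with logarithmic dependence. The second bound also holds for sampling the whole association. Extrapolation does not produce samples, and we leave open whether sampling is possible within the first bound.

## VIII. APPENDIX

### A. Matching Identities

For vertices $x,z$, let
$$\Gamma_{xz}=\sum_Pw(P)Z_P^2,\qquad\gamma_{xz}=\Gamma_{xz}/Z^2.$$
Here $P$ ranges over simple paths from $x$ to $z$, $w(P)$ is the product of the edge weights of $P$, and $Z_P$ deletes its vertices. Thus $\Gamma_{xx}=Z_x^2$. We have $\Gamma_{xz}\ge0$ for all real vertex weights, including negative ones. For $x\ne z$,
$$\Gamma_{xz}=\sum_uw_{xu}\Gamma^{G-x}_{uz}.\tag{1}$$

*Lemma 1:* For all vertex weights,
$$Z=m_xZ_x+\sum_uw_{xu}Z_{xu},\tag{2}$$
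$$Z_xZ_z-ZZ_{xz}=\pm\Gamma_{xz},\tag{3}$$
$$ZZ_x=\sum_zm_z\Gamma_{xz}.\tag{4}$$
The sign in (3) is positive if $x,z$ are on the same side of $G$, and negative otherwise.

*Proof:* Equation (2) splits matchings by the partner of $x$. Equation (3) is trivial for $z=x$. Otherwise, expanding $Z$ and $Z_z$ at $x$ turns its left side into $-\sum_uw_{xu}(Z_{xu}Z_{xz}-Z_xZ_{xuz})$. Now apply induction in $G-x$ and (1). For (4), multiply (2) by $Z_x$, and again apply induction and (1). ∎

By (3), whenever $Z\ne0$,
$$\partial p_x/\partial m_z=\mp\gamma_{xz},\tag{5}$$
with the negative sign on the same side. Suppose positive vertex weights are raised by amounts $u_x\ge0$ on one side only. Along this segment, $\log Z$ has derivative $\sum_xu_xp_x$, which is nonincreasing by (5). Therefore
$$Z(m+u)\le Z(m)\exp\Big(\sum_xu_xp_x(m)\Big).\tag{6}$$

*Lemma 2:* For positive miss weights and all $j\in V$, $k\in U$, we have $a_kZ_k\le Z$ and $a_kZ_{jk}\le2Z_j$.

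*Proof:* The first claim follows from (2), since $Z_{ik}\ge p_iZ_k$ for $i\in V$ by (3).

For the second, let $i\ne j$ be an observation. Take matchings $X$ of $G-j-k$ and $Y$ of $G-i$. Exchange their edges along the maximal alternating path that starts at $i$, which may be trivial. The path enters targets by edges of $X$, so it avoids $k$.

If the path ends at $j$, we obtain matchings of $G-i-k$ and $G-j$. Otherwise we obtain matchings of $G-i-j-k$ and $G$. The exchange is injective and preserves the product of the weights, so
$$Z_{jk}Z_i\le Z_{ik}Z_j+Z_{ijk}Z.$$
This also holds for $i=j$. Multiply by $w_{ik}$, sum over $i$, and add $m_kZZ_{jk}$ to both sides. By (2), the result gives $a_kZZ_{jk}\le2ZZ_j$. ∎

### B. Proof of Theorem 2

Here all vertex weights and speeds equal one, and we put $w_{0k}=1$. Write $\nabla_{jk}f(\omega)$ for the change in $f$ when $\omega(k)$ is set to $j$.

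A *move* $\alpha=(k,\{i,j\})$ consists of a target and two distinct values, each a neighbor of $k$ or $0$. Let $G_\alpha$ be $G$ without $k$ and the observations among $i,j$. Denote its partition function, distribution and Dirichlet form by $Z_\alpha$, $\pi_\alpha$ and $\mathcal E_\alpha$.

For a matching $\sigma$ of $G_\alpha$, let $D_\alpha f(\sigma)$ be the difference of $f$ between the extensions of $\sigma$ with $\omega(k)=i$ and with $\omega(k)=j$, taken in a fixed order. Norms of $D_\alpha f$ refer to $\pi_\alpha$. Then
$$\mathcal E(f)=\sum_\alpha\kappa_\alpha\|D_\alpha f\|_2^2,\qquad\kappa_\alpha=w_{ik}w_{jk}Z_\alpha/Z.$$
We need two lemmas.

*Lemma 3:* $\|Af\|_2^2\ge\mathcal E(f)+\sum_\alpha\kappa_\alpha\mathcal E_\alpha(D_\alpha f)$.

*Proof:* The left side is the expectation of $\sum w_{jk}w_{j'k'}\nabla_{jk}f\,\nabla_{j'k'}f$, where $j,j'$ are free or zero. We split the terms into three groups.

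(i) $k\ne k'$, and $j,j'$ are not the same observation. The two transitions commute and span a square of states, on which $f$ takes values $f_{00},f_{01},f_{10},f_{11}$. The stationary probability times the two rates is the same at all four corners. The four products of differences sum to $(f_{11}-f_{10}-f_{01}+f_{00})^2$. Hence this group equals $\sum_\alpha\kappa_\alpha\mathcal E_\alpha(D_\alpha f)$.

(ii) $k\ne k'$ and $j=j'\ne0$. For each free $j$, these terms sum to
$$\Big(\sum_kw_{jk}\nabla_{jk}f\Big)^2-\sum_kw_{jk}^2(\nabla_{jk}f)^2.$$
So this group is at least $-\sum_\alpha\kappa_\alpha(w_{ik}1_{i\ne0}+w_{jk}1_{j\ne0})\|D_\alpha f\|_2^2$.

(iii) $k=k'$. Fix the matching outside $k$. Let $I\ni0$ be the set of possible values of $\omega(k)$, and let $f_i$ be the corresponding values of $f$. Then
$$\sum_{i\in I}w_{ik}\Big(\sum_{j\in I}w_{jk}(f_j-f_i)\Big)^2=\Big(\sum_{l\in I}w_{lk}\Big)\sum_{\{i,j\}\subseteq I}w_{ik}w_{jk}(f_i-f_j)^2.$$
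For each pair, $\sum_{l\in I}w_{lk}\ge1+w_{ik}1_{i\ne0}+w_{jk}1_{j\ne0}$. Thus groups (ii) and (iii) together are at least $\mathcal E(f)$. ∎

*Lemma 4:* There is $B=(n\rho)^{O(1)}$, $B\ge2$, such that on every induced subgraph of $G$, for every $f$ and integer $r\ge0$,
$$\mathcal E(f)\ge r\big(\|f\|_2^2-B^r\|f\|_1^2\big).$$

*Proof:* The claim is trivial on a graph without edges. In every induced subgraph, (2) gives $Z\le(1+n\rho)Z_x$. Hence $\kappa_\alpha\ge\rho^{-2}(1+n\rho)^{-3}$, and every state has probability at least $e^{-\ell}$, where $\ell=n\log(\rho(1+n\rho))$.

Let $\bar f$ be $f$ minus its mean, and let $g=A^{-1/2}\bar f$. By Lemma 3 and Theorem 1(a),
$$\|e^{-tA}\bar f\|_1\le\min\{1,e^{\ell/2-t}\}\,\|\bar f\|_1.$$
We have $g=c_0\int_0^\infty t^{-1/2}e^{-tA}\bar f\,dt$ for a constant $c_0<1$. Splitting the integral at $t=1$ gives $\|g\|_1\le(6+\ell)\|f\|_1$.

Also $\kappa_\alpha\|D_\alpha g\|_1\le\rho\|g\|_1$, because $\kappa_\alpha\pi_\alpha(\sigma)$ is at most $\rho$ times the probability of either extension of $\sigma$. There are at most $n^3$ moves, so
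$$\sum_\alpha\kappa_\alpha\|D_\alpha g\|_1^2\le B\|f\|_1^2,\qquad B=n^3\rho^4(1+n\rho)^3(6+\ell)^2.$$

We now induct on $r$, the case $r=0$ being trivial. Note that $\|Ag\|_2^2=\mathcal E(f)$ and $\mathcal E(g)=\operatorname{Var}f$. Apply Lemma 3 to $g$, and the induction hypothesis on each $G_\alpha$. This gives
$$\mathcal E(f)\ge(r+1)\operatorname{Var}f-rB^{r+1}\|f\|_1^2.$$
Since $\operatorname{Var}f\ge\|f\|_2^2-\|f\|_1^2$ and $r+1\le B^{r+1}$, the claim follows for $r+1$. ∎

To prove Theorem 2, let $f_t$ be the density at time $t$, and put $u=\|f_t\|_2^2$. Then $u(0)\le e^\ell$ and $u'=-2\mathcal E(f_t)$. While $u\ge B^4$, Lemma 4 with $r=\lfloor\log_B(u/2)\rfloor\ge\frac12\log_Bu$ gives
$$(\log u)'\le-\frac{\log u}{2\log B}.$$
So $u\le B^4$ by time $2\log B\log\ell=O(\log^2(n\rho))$. By Theorem 1(a), a further time $\log(B^2/\delta)$ suffices. ∎

### C. Proof of Theorem 3

The edge weights $v_{jk}$ with unit vertex weights define $\pi_m$. The load assumption reads $K+\sum_jr_jp_j\le\Phi$.

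A discarded edge has probability at most $v_{jk}p_j\le\theta\Phi$. So the distribution $\nu$ on the pruned graph is $\pi_m$ conditioned on an event of probability at least $1-\delta/4$. From now on $p_j$ refers to $\nu$, so $\sum_jr_jp_j\le2\Phi$.

For $b>0$, put $F_b(\omega)=\prod_{j\text{ free}}(1+r_j/b)$. By (6),
$$1\le\mathbb E_\nu F_b\le e^{2\Phi/b}.\tag{7}$$
Stage $b$ has stationary law $\nu_b\propto F_b\nu$. Its event rate is at most $K+Q_b$, where
$$Q_b(\omega)=\sum_{j\text{ free}}\frac{r_j}{1+r_j/b}\le Nb.$$

Let $\delta_0=\delta/(cL^2)$ for a large constant $c$, and ignore the event limit for now. The edge weights of every stage lie in $[\theta,4\Phi]$. By Theorem 2, for large $c_1$, each stage ends within $\delta_0$ of $\nu_b$ from any start.

We next count events. In the first stage, every state satisfies
$$Q_1\le\sum_j\min\{1,r_j\}\le\sum_j(r_jp_j+1-p_j)\le3\Phi,$$
since at most $K$ observations are matched.

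For later stages we use $(1+x)e^{x/(1+x)}\le1+3x$ and $(1+2x)^2\le(1+x)(1+4x)$, both valid for $x\ge0$. With (7) and $F_b\le F_{b/2}$, they give
$$\mathbb E_{\nu_b}e^{Q_b/b}\le\mathbb E_\nu F_{b/3}\le e^{6\Phi/b},\qquad
\sum_\omega\frac{\nu_{b/2}(\omega)^2}{\nu_b(\omega)}\le\mathbb E_\nu F_{b/4}\le e^{8\Phi/b}.$$
Suppose stage $b$ starts exactly from $\nu_{b/2}$. The $L^2$ norm of its density cannot increase. By the Cauchy–Schwarz and Markov inequalities, at each fixed time and for $x\ge14\Phi$,
$$P(Q_b>x)\le e^{(14\Phi-x)/(2b)}\le e^{(14\Phi-x)/(8\Phi)}.$$

The total rate never exceeds $4n\Phi$. So for some $x=O(\Phi L)$, the expected number of events from states with $Q_b>x$ is at most $\delta_0$. The number of other events is dominated by a Poisson variable of mean $(K+x)c_1L^2$. The actual starting law is within $\delta_0$ of $\nu_{b/2}$. Thus, for large $c_2$, each stage exceeds its limit with probability $O(\delta_0)$.

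Finally, step 3 accepts an exact sample of $\nu_{b_*}$ with probability $1/\mathbb E_\nu F_{b_*}\ge1/e$, and the accepted sample has law $\nu$. With exact samples, all $\lceil5L\rceil$ attempts fail with probability at most $\delta/4$. There are $O(L^2)$ stages in all, so the total error is at most $\delta/2+O(L^2\delta_0)\le\delta$.

We build one set of tables for each of the $O(L)$ values of $b$. Each stage then costs $O(\Phi L^4)$, which proves the time bound. ∎

### D. Proof of Theorem 4

The following Hardy-type inequality is the key step. It allows negative miss weights.

*Lemma 5:* Suppose the miss weights are real, $Z>0$, and $Z_z>0$ for every vertex $z$. Then for every vertex $x$ and observation $j$,
$$p_j^2\sum_kw_{jk}\gamma_{xk}\le4\gamma_{xj}.$$

*Proof:* By (3) and (2),
$$\sum_kw_{jk}\Gamma_{jk}\le Z\sum_kw_{jk}Z_{jk}=Z(Z-Z_j)\le Z^2.\tag{8}$$
This proves the case $x=j$, since $\gamma_{jj}=p_j^2$.

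Let $x\ne j$, and fix a target $k$, possibly equal to $x$. Add a real number $t$ to the vertex weight of $j$. Each $Z_S$ becomes $Z_S+tZ_{S,j}$. Therefore $\Gamma_{xk}$ becomes $\|\xi+t\zeta\|^2$, where the vectors
$$\xi_P=\sqrt{w(P)}\,Z_P,\qquad\zeta_P=\sqrt{w(P)}\,Z_{P,j}$$
are indexed by paths from $x$ to $k$. Note that $\|\zeta\|^2=\Gamma^{G-j}_{xk}$.

Choose $t=-Z/Z_j$, so that the new partition function vanishes. By (3), the new $Z_x$ and $Z_k$ have absolute values $\Gamma_{xj}/Z_j$ and $\Gamma_{jk}/Z_j$. Applying (3) at the new weights gives
$$\|\xi+t\zeta\|^2=\Gamma_{xj}\Gamma_{jk}/Z_j^2.$$
Since $\|\xi\|^2\le2\|\xi+t\zeta\|^2+2t^2\|\zeta\|^2$, we obtain
$$Z_j^2\Gamma_{xk}\le2\Gamma_{xj}\Gamma_{jk}+2Z^2\Gamma^{G-j}_{xk}.$$
Multiply by $w_{jk}$ and sum over $k$. By (8) and (1), the right side sums to at most $4Z^2\Gamma_{xj}$. Now divide by $Z^4$. ∎

*Lemma 6:* For a type II padding with valid $q$, and real $|s|\le1/64$, we have $Z(m(s))>0$ and $\frac12<p_x(m(s))/p_x(m(0))<2$ for every vertex $x$.

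*Proof:* The conclusions hold near zero. Let $\bar s\le1/64$ be maximal such that they hold on $(-\bar s,\bar s)$. On this interval, $q_j\le2p_j(m(s))$.

Evaluate all quantities at $m(s)$, and put $S_x=\sum_kh_k\gamma_{xk}$. By (5), $|dp_x/ds|=S_x$. Lemma 5 gives $S_x\le16\sum_{j\in V}\gamma_{xj}$. By (4),
$$p_x=\sum_{j\in V}\gamma_{xj}+\mu\sum_k\gamma_{xk}+sS_x.$$
Hence $S_x\le16p_x+S_x/4$, so $S_x\le22p_x$.

It follows that $\log p_x$ differs from its value at zero by at most $22/64<\log2$. The derivative of $\log Z$ is $\sum_kh_kp_k$, which is therefore bounded. So the strict inequalities hold at $\pm\bar s$ and slightly beyond. This forces $\bar s=1/64$. ∎

We can now prove the three parts of Theorem 4.

(a) The lower bound on $p_j$ follows from (5). For type II, the upper bound is Lemma 6. For type I, we have $h_k\le a_k(m(0))/K$. Applying (6) in $G-j$, together with Lemma 2, gives $Z_j(m(s))\le e^{2s}Z_j(m(0))$. Since $Z$ increases with $s$, the upper bound follows.

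In both cases $p_j(m(s))\le16q_j$. So target $k$ contributes at most
$$1+\frac{16\sum_{j\in V}w_{jk}q_j}{\mu+sh_k}$$
to the load. For type I, this is at most $1+16K/s$. For type II, we have $\sum_jw_{jk}q_j\le\sqrt{W_kh_k}$ and $\mu+sh_k\ge2\sqrt{sh_k}$, so it is at most $1+8\sqrt{W_k/s}$. Both bounds are at most $17T_k/s$.

(b) By Lemma 2, $\sum_kh_kp_k(m(0))\le1$. Apply (6).

(c) Every $h_k$ is positive. Let $\operatorname{Im}s>0$. We claim that in every induced subgraph, $Z\ne0$, $\operatorname{Im}p_k<0$ for targets, and $\operatorname{Im}p_j\ge0$ for observations, with strict inequality if $j$ is not isolated. This follows by induction on the number of vertices from
$$\frac Z{Z_k}=1+sh_k+\sum_{j\in V}w_{jk}p_j^{G-k},\qquad\frac Z{Z_j}=1+\sum_kw_{jk}p_k^{G-j}.$$
The case $\operatorname{Im}s<0$ follows by conjugation.

For real $|s|<1/64$, Lemma 6 shows that $Z$, $Z_j$ and $Z_k$ are positive. So is $Z_{jk}=(Z_jZ_k+\Gamma_{jk})/Z$.

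Thus $Z\ne0$ on the disk $|s|<1/64$. Moreover, each function $\phi$ among $Z_j/Z$, $Z_k/Z$ and $Z_{jk}/Z_j$ is analytic there and omits $(-\infty,0]$. Then $\sqrt{\phi/\phi(0)}$ has positive real part and equals one at zero. By the Schwarz lemma, its modulus is at most $(1+64|s|)/(1-64|s|)$. So $|\phi(s)|\le9\phi(0)$ for $|s|\le1/128$. Finally, $\beta_{0k}(s)=Z_k/Z$ and $\beta_{jk}(s)=w_{jk}(Z_j/Z)(Z_{jk}/Z_j)$. ∎

### E. Proof of Theorem 5

The probabilities $p_j$ can be very small. The next lemma shows that a short run still estimates them with small relative error.

*Lemma 7:* Let $m\ge\mathbf 1$ and $y_k\ge T_k/a_k(m)$, with budgets of either type. Then, for the chain $\mathcal M(m,y)$, every observation $j$ and every function $g$,
$$\big(\mathbb E[g\mid j\text{ free}]-\mathbb Eg\big)^2\le4\mathcal E(g).$$

*Proof:* Draw $X\sim\pi_m(\cdot\mid j\text{ free})$ and $Y\sim\pi_m$ independently. Let $j=j_0,k_1,j_1,k_2,\dots$ be their maximal alternating path from $j$, with $(j_{r-1},k_r)\in Y$ and $(j_r,k_r)\in X$.

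Starting from $X_0=X$, obtain $X_r$ by setting $\omega(k_r)=j_{r-1}$. Each step is a transition of the chain. Exchanging $X$ and $Y$ along the whole path is a weight-preserving bijection onto the pairs in which $j$ is free in the second matching. So the last $X_r$ has law $\pi_m$. By the Cauchy–Schwarz inequality, the left side of the lemma is at most
$$\mathbb E\Big[\sum_r\frac1{T_{k_r}}\Big]\ \mathbb E\Big[\sum_rT_{k_r}\big(g(X_r)-g(X_{r-1})\big)^2\Big].\tag{9}$$

*The first factor is at most one.* This is clear for type I. For type II, condition on the path up to $k_r=k$, and let $H$ be $G$ without these vertices. The remaining parts of $X$ and $Y$ are independent, with the matching distributions of $H+k$ and $H$.

Let $u_i$ be the probability that observation $i$ is free in $H$. The target $k$ is the last on the path if it is missed in $X$, or if its partner in $X$ is free in $Y$. This has conditional probability
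$$\frac{m_k+\sum_{i\in H}w_{ik}u_i^2}{m_k+\sum_{i\in H}w_{ik}u_i}\ge\frac1{\sqrt{1+W_k}}.$$
Indeed, the square of the denominator is at most $m_k+W_k$ times the numerator, and $m_k+W_k\le(1+W_k)m_k$. A path has at most one last target, so the sum of these conditional probabilities has expectation at most one.

*The second factor is at most $4\mathcal E(g)$.* Fix a state $\omega$, an observation $i$ free in it, and a target $k$. Suppose $(X_{r-1},j_{r-1},k_r)=(\omega,i,k)$ for some $r$. Remove $\omega$ and the edge $(i,k)$ from the multiset union of $X$ and $Y$. What remains is a matching $\bar\omega$ of $G-j-k$.

The product of the weights of $X$ and $Y$ equals $w_{ik}$ times the product of the weights of $\omega$ and $\bar\omega$. Also, $\bar\omega$ determines the union, and hence the path. Undoing the exchange between $j$ and $i$ then recovers $X$ and $Y$. By Lemma 2, this transition is used with probability at most
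$$\pi_m(\omega)\,w_{ik}\,Z_{jk}/Z_j\le2\pi_m(\omega)\,w_{ik}/a_k.$$
Since $T_k/a_k\le y_k$, the second factor of (9) is at most
$$2\sum_\omega\pi_m(\omega)\sum_{i\text{ free},\,k}y_kw_{ik}(\nabla_{ik}g)^2\le4\mathcal E(g).\qquad∎$$

To prove Theorem 5, we show that the invariant $q_j\le p_j(\mu\mathbf 1)\le4q_j$ holds between rounds. It holds initially, because (2) gives $1/p_j\le1+KW/\mu\le2$.

By (4) and (5),
$$0\le\frac{d}{d\mu}p_j(\mu\mathbf 1)=\sum_k\gamma_{jk}\le\frac{p_j}\mu.$$
So halving $\mu$ multiplies $p_j$ by a factor in $[1/2,1]$. After step 1, $q$ is therefore valid for $\mu$.

By Theorem 4(a), the load of $m$ is at most $1088\Lambda$, and $q_j\le p_j(m)\le16q_j$. Hence $T_k\le y_ka_k(m)\le16T_k$. A stationary run has at most $32000\Lambda$ events in expectation, so it exceeds its limit with probability at most $0.01$.

Apply Lemma 7 and Theorem 1(b) to $f=1_{\{j\text{ free}\}}/p_j(m)$. The fraction of a stationary run during which $j$ is free has relative variance at most $8/2000$. Allowing for the event limit and the error of the initial sample, each record lies in $[\frac23p_j(m),\frac43p_j(m)]$ with probability at least $0.9$.

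By Hoeffding's inequality and a union bound, all the medians lie in these intervals, except with probability $\eta/J$. By Theorem 4(a), they then lie in $[\frac23p_j(\mu\mathbf 1),\frac83p_j(\mu\mathbf 1)]$. Step 3 thus restores the invariant.

There are $J=O(\log K+\log(2+W))$ rounds. By Theorem 3 and the event limit, each costs $\tilde O(|E|+\Lambda)$, whether or not the invariant holds. ∎

### F. Proof of Theorem 6

Run Learn$(\delta/2)$. Then use the type I branch of Algorithm 3, whether or not it is the cheaper one. Suppose $q$ is valid. By Theorem 4(a), the load of $m$ is at most $1088K^2$.

By Theorem 4(b), an exact sample of $\pi_m$ is accepted with probability $Z(\mathbf 1)/Z(m)\ge e^{-1/64}>1/2$. The accepted sample has law $\pi$.

Allow $t=\lceil\log_2(4M/\delta)\rceil$ trials for each output, returning $\emptyset$ if all fail, and take $\delta'=\delta/(4Mt)$. The total error is at most $\delta/2+\delta/4+\delta/4$. The tables are built once, so Theorems 3 and 5 give the time bound. ∎

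### G. Proof of Theorem 7

Take $M=\lceil c\,d^2\epsilon_1^{-2}\epsilon_2^{-1}\log(nd/\eta)\rceil$ for a large constant $c$. Note that $d=O(\log(2/\epsilon_1))$.

If type I is cheaper, then $\Lambda=K^2$. The result follows from the construction for Theorem 6 with $\delta=\eta/2$, Bernstein's inequality and a union bound.

Suppose type II is cheaper and $q$ is valid. Fix a pair $(j,k)$, and abbreviate $\beta(s)=\beta_{jk}(s)$ and $\beta=\beta(0)$.

We first bound the bias. If $f$ is a polynomial of degree below $d$, then $f(i^2/(256d^2))$ has degree below $2d$ in $i$. Its central difference of order $2d$ vanishes:
$$\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}f\Big(\frac{i^2}{256d^2}\Big)=0.$$
Equivalently, $f(0)=\sum_{i=1}^de_if(s_i)$.

Let $f$ be the Taylor polynomial of $\beta(s)$ of degree $d-1$. By Theorem 4(c) and Cauchy's estimates, $|\beta(s)-f(s)|\le162\cdot2^{-d}\beta$ for $|s|\le1/256$. Since $|e_i|\le2$,
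$$\Big|\beta-\sum_ie_i\beta(s_i)\Big|\le324\,d\,2^{-d}\beta\le\epsilon_1\beta/2.\tag{10}$$

We next bound the sampling error. Take $\delta'=\eta/(4dM)$. By Theorems 3 and 4(a), we may treat all samples as exact, at a cost of $\eta/4$ in probability. Then $\hat\beta^{(i)}_{jk}$ is an average of $M$ independent variables in $[0,1]$ with mean $\beta(s_i)\le81\beta$.

Put $\bar\beta=\max\{\beta,\epsilon_2\}$. Bernstein's inequality gives
$$P\Big(|\hat\beta^{(i)}_{jk}-\beta(s_i)|>\frac{\epsilon_1\bar\beta}{4d}\Big)\le2\exp\big(-\Omega(M\epsilon_1^2\epsilon_2/d^2)\big).$$
For large $c$, none of these at most $dn^2$ events occurs, except with probability $\eta/4$. The sampling error in $\hat\beta_{jk}$ is then at most $\epsilon_1\bar\beta/2$. Together with (10), this proves the accuracy claim.

Finally, there are $dM$ calls of Algorithm 1, each with $\Phi=O(d^2\Lambda)$. They use only $d$ different vectors of miss weights. Theorems 3 and 5 give the stated time. ∎
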